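\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\gc}{\gamma_c}
\newcommand{\eps}{\epsilon}
\newcommand{\prooftheo}[1]{\medskip\noindent\textsc{Proof of Theorem} \ref{#1}. }
\newcommand{\prooflem}[1]{\noindent\textsc{Proof of Lemma} \ref{#1}. }
\newcommand{\QED}{\hfill$\Box$\medskip}

\begin{document}

\centerline{\bf\Large Extremes of Log-Correlated Gaussian Arrays under Random Scaling}
\medskip
\centerline{Claude. Autonomous unpublished manuscript}
\bigskip

\noindent{\bf Abstract}: We determine the asymptotic joint law of the maximum and the minimum of a
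log-correlated Gaussian array whose entries are multiplied by iid non-negative factors, not identically zero.
Berman's condition fails for such arrays. The dimension is arbitrary, and the assumptions on the array concern
only its covariances: logarithmic bounds, non-degenerate increments and a regular macroscopic limit.
The law is approximated uniformly by an explicit mixture built from subcritical and critical Gaussian
multiplicative chaos, if and only if the scaling law has no atom at its right endpoint. No regularity of its
tail is needed. Every bounded factor without such an atom gives a Cox limit directed by critical chaos, with a
$\ln\ln\ln n$ term in the centring for power tails. A Weibull-type factor with exponent $p$ selects, in dimension $d$,
the chaos with parameter $\sqrt{2dp/(p+2)}$. For arrays with variance $\ln n$, the maximum behaves as in the
independent case exactly when the factor $S$ is unbounded and $-\ln\PP(S>s)$ is slowly varying.

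\medskip
\noindent{\bf Key words}: Random scaling; Berman's condition; Triangular array; Log-correlated field;
Gaussian multiplicative chaos; Cox process.

\medskip
\noindent{\bf AMS Classification}: Primary 60G70; Secondary 60G15, 60G57

\section{Introduction}

The classical way to find the law of a Gaussian maximum is to compare it with a maximum of independent variables.
Berman \cite{Berman} showed that this works for a stationary sequence whose correlations satisfy $\varrho_j\ln j\to0$.
Hsing, H\"usler and Reiss \cite{HHR} treated triangular arrays with strong local dependence,
$(1-\varrho_{n,j})\ln n\to\delta_j$, and weak dependence at long range. Hashorva and Weng \cite{HW} asked what
remains of the method when each Gaussian variable is multiplied by a copy of a random factor $S$. They extended
Berman's inequality to two classes of factors, whose main examples are
\begin{align}
&0\le S\le1,\quad \PP(S>1-s)\sim cs^{\tau},\quad s\downarrow0, \label{power}\\
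&\PP(S>s)\sim cs^{\alpha}\exp(-Ls^p),\quad s\to\infty. \label{weib}
\end{align}
See also \cite{HPW,HW2}. The limit theorems in these papers assume that the long-range correlations are small
enough to be discarded.

We study arrays for which they cannot be discarded. The simplest is the stationary array of length $n$ with variance $\ln n$
and correlations
\begin{equation}\label{example}
\varrho_{n,j}=1-\frac{\ln(1+j)}{\ln n},\qquad 0\le j<n,
\end{equation}
which exists by P\'olya's criterion. It satisfies the local condition of \cite{HHR} with $\delta_j=\ln(1+j)$, while
$\varrho_{n,j}\ln n\to\ln(1/s)$ if $j/n\to s\in(0,1)$. This is a log-correlated array. So is the two-dimensional
discrete Gaussian free field.

For log-correlated arrays satisfying Conditions A1--A3 below, Theorem \ref{main} gives one formula for the
asymptotic law of the scaled extremes. It holds for iid factors with any law that has no atom at its right
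endpoint, and it fails for every other non-zero law. The tail of $S$ enters through an explicit measure, which records the
heights of the Gaussian entries that become extreme after scaling. The array enters through the multiplicative
chaos measures attached to these heights. The covariances between nearby sites, such as the $\delta_j$, do not
enter at all.

The uniform and the exponential law, which are the introductory examples of \cite{HW}, lead to different answers
for the array \eqref{example}. With uniform factors on $(0,1)$ the maximum is centred at
\[
\sqrt2\ln n-\frac{5}{2\sqrt2}\ln\ln n+\frac1{\sqrt2}\ln\ln\ln n+O(1),
\]
and its limit is a Gumbel law shifted by the logarithm of the critical chaos mass. With exponential factors the
norming constants are those of the independent case, and the shift comes from the chaos with parameter $\sqrt{2/3}$.

The unscaled maximum of log-correlated fields was found by Bramson, Ding and Zeitouni \cite{BDZ}, Madaule
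\cite{Madaule}, and Ding, Roy and Zeitouni \cite{DRZ}. An arbitrary scaling law requires more, namely control
of the array at all depths below its maximum at once. Level sets at a fixed fraction of the maximal height were
described by Biskup and Louidor \cite{BL} for the free field, and by Junnila, Lambert and Webb \cite{JLW} for other
log-correlated fields. Biskup, Gufler and Louidor \cite{BGL} treated exponentially weighted sums over free field values
at depth of order $\sqrt{\ln n}$. Extreme level sets of branching Brownian motion are studied in \cite{CHL}.
For branching random walks, Bandyopadhyay and Ghosh \cite{BG} found related phase transitions when particular
additive perturbations are applied to the last generation. Theorem \ref{lln} supplies the control that we need under covariance assumptions alone.

Several ideas in the proof are borrowed. Comparison with a tree on one side and a stationary field on the other
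comes from Bramson and Zeitouni \cite{BZ}. The splitting into a coarse and a fine field comes from \cite{BDZ,DRZ},
and curved barriers go back to Bramson \cite{Bramson}. Junnila and Saksman \cite{JS} showed that bounded short-range changes of the
covariance do not affect critical chaos. Our truncated second moment is close in spirit to that of Lacoin \cite{Lacoin}.

Section 2 contains the assumptions and the two main theorems. Section 3 derives explicit limit laws and the
criterion for independent-like behaviour. All proofs are in Section 4.

\section{Main Results}

Fix $d\ge1$ and put $D=(0,1)^d$ and $V_n=\{0,1/n,\ldots,(n-1)/n\}^d$. Let $X_n=(X_{n,x})_{x\in V_n}$ be centred
Gaussian vectors with covariances $\Sigma_n(x,x')$. The following conditions are in force throughout.

\medskip
\noindent{\bf Condition A1}. There is $K\ge0$ such that, for all $n$ and all $x,x'\in V_n$,
\[
\Sigma_n(x,x)\le\ln n+K,\qquad \Sigma_n(x,x)-\Sigma_n(x,x')\le\ln_+(n|x-x'|)+K.
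\]
{\bf Condition A2}. For each compact $Q\subset D$ there is $K_Q>0$ such that, for large $n$ and distinct $x,x'\in V_n\cap Q$,
\[
\big|\Sigma_n(x,x')+\ln|x-x'|\big|\le K_Q,\qquad \E(X_{n,x}-X_{n,x'})^2\ge1/K_Q.
\]
{\bf Condition A3}. There are a continuous function $g_0$ on $D$ and a function $g$ in the Sobolev space
$H^s_{\rm loc}(D\times D)$, for some $s>d$, such that
\[
\Sigma_n(x,x)=\ln n+g_0(x)+o(1),\qquad \Sigma_n(x,x')=-\ln|x-x'|+g(x,x')+o(1),
\]
uniformly on compact subsets of $D$ and of $\{(x,x')\in D\times D:x\ne x'\}$, respectively.

\medskip
Such a $g$ is continuous, and every smooth $g$ is allowed. The array \eqref{example} satisfies the conditions with $g=g_0=0$.
The suitably normalised discrete free field on a square also satisfies them, see \cite{DRZ}. Its increments are
non-degenerate because the conditional variance at a site, given all other sites, is a positive constant.

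We next recall the limiting objects. Let $h$ be the centred Gaussian distribution-valued field on $D$ with covariance kernel
$\Sigma(x,x')=-\ln|x-x'|+g(x,x')$. For a smooth compactly supported probability density $\theta$, let $h_r$ be the
convolution of $h$ with $e^{dr}\theta(e^r\cdot)$. Set
\[
\gc=\sqrt{2d},\qquad \mathcal E_{r,\gamma}(x)=\exp\Big(\gamma h_r(x)-\frac{\gamma^2}{2}\Var h_r(x)\Big).
\]
There are almost surely non-zero random measures $M_\gamma$, $0\le\gamma<\gc$, and $M'$ on $D$, which do not depend on
$\theta$, such that for $F\in C_c(D)$, as $r\to\infty$,
\begin{gather}
\int F\mathcal E_{r,\gamma}\,dx\to\int F\,dM_\gamma\quad\text{in }L^1,\qquad 0\le\gamma<\gc,\label{sub}\\
\int F\mathcal E_{r,\gc}\,dx\to0,\qquad
\int F\,(\gc\Var h_r-h_r)\mathcal E_{r,\gc}\,dx\to\int F\,dM'\quad\text{in probability}.\label{crit}
\end{gather}
For the subcritical measures see \cite{Ber}. For the critical one see \cite{DRSV,JSW,Lacoin} and
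\cite[Lemma 2.1, Theorem 2.5]{Powell}. We choose versions that are jointly measurable with $\gamma$ and define
\[
\mu^+_\gamma=\frac{e^{\gamma^2g_0/2}}{\gc-\gamma}\,M_\gamma\quad(0\le\gamma<\gc),\qquad \mu^+_{\gc}=2e^{dg_0}M'.
\]
The measures $\mu^-_\gamma$ are defined in the same way from $-h$. For a finite measure $\nu$ on $[0,\gc]$, with
total mass $\|\nu\|$, put
\[
Z^\pm(\nu)=\int\mu^\pm_\gamma(D)\,\nu(d\gamma).
\]

Hereafter $t=\ln n$, the variable $\N_t$ is $N(0,t)$, and
\[
\lambda=\sqrt{2d-3t^{-1}\ln t},\qquad m_n=\lambda t=\gc\ln n-\frac{3}{2\gc}\ln\ln n+o(1).
\]
Let $S\ge0$ have right endpoint $s^*\in(0,\infty]$, and let $S_x$, $x\in V_n$, be independent copies of $S$. The factors
are independent of all Gaussian variables. For $u>0$ define a measure on $[0,\gc]$ by
\begin{equation}\label{nu}
\nu_{n,u}(d\gamma)=n^d(\lambda-\gamma)_+\,\PP\big(S\N_t>u,\ \N_t/t\in d\gamma\big).
\end{equation}

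\begin{theorem}\label{main}
Assume A1--A3 and let $S$ be as above. Then
\begin{equation}\label{eq:main}
\lim_{n\to\infty}\sup_{u,v>0}\Big|\PP\big(-v\le S_xX_{n,x}\le u,\ x\in V_n\big)
-\E\exp\big(-Z^+(\nu_{n,u})-Z^-(\nu_{n,v})\big)\Big|=0
\end{equation}
if and only if $\PP(S=s^*)=0$. In particular, \eqref{eq:main} holds for every unbounded $S$.
\end{theorem}

Given $X_n$, the expected number of exceedances is a sum of monotone functions of the entries. Our second theorem
describes all such sums that are carried by entries well below the maximum. For $f\ge0$ vanishing on $(-\infty,0]$ put
\[
\nu_n[f](d\gamma)=n^d(\lambda-\gamma)_+f(\gamma t)\,\PP(\N_t/t\in d\gamma).
\]
A sequence of non-decreasing functions $f_n:\R\to[0,\infty)$ vanishing on $(-\infty,0]$ is called
\emph{admissible with profile $\nu$} if $\nu_n[f_n]$ converges weakly to the finite measure $\nu$ on $[0,\gc]$ and
\begin{equation}\label{small}
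f_n(m_n+L)\to0\quad\text{for every }L\in\R.
\end{equation}

\begin{theorem}\label{lln}
Assume A1--A3. If $(f_n)$ is admissible with profile $\nu$, then $Z^\pm(\nu)<\infty$ almost surely and
\begin{equation}\label{eq:lln}
\sum_{x\in V_n}f_n(\pm X_{n,x})\,\delta_x\ \stackrel{d}{\to}\ \int\mu^\pm_\gamma\,\nu(d\gamma)
\end{equation}
as finite measures on $[0,1]^d$. The convergence is joint over both signs and any finite number of admissible
sequences. Every finite measure on $[0,\gc]$ is a profile, and $Z^\pm(\nu^k)\to Z^\pm(\nu)$ in probability whenever
$\nu^k\to\nu$ weakly.
\end{theorem}

\noindent{\bf Remarks}: a) Without the weight $(\lambda-\gamma)_+$, the mass of \eqref{nu} would be the expected number
of exceedances among $n^d$ copies of $S\N_t$. The weight accounts for all logarithmic corrections to the independent case.\\
b) Condition A1 and the logarithmic bound in A2 are taken from \cite{DRZ}. The limit theorem proved there for $S\equiv1$ also assumes
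convergence of the covariances between nearby sites, and its limit depends on them. We assume no such convergence.\\
c) Theorem \ref{lln} applies to normalised indicators of $(l_n,\infty)$ whenever $l_n\ge0$, $l_n/t$ converges and
$m_n-l_n\to\infty$. For the free field, the case $\lim l_n/t\in(0,\gc)$ is due to \cite{BL}, and the case
$l_n/t\to\gc$ is the regime of their Problem 2.8.

\section{Applications}

For norming constants $a_n>0$ and $b_n$, consider the point processes of upper and lower extremes
\[
\Xi_n^\pm=\sum_{x\in V_n}\delta_{(x,\,(\pm S_xX_{n,x}-b_n)/a_n)}\quad\text{on }[0,1]^d\times(-\infty,\infty].
\]
We say that \emph{the extremes are directed by} random measures $\Lambda^\pm$ if $(\Xi_n^+,\Xi_n^-)$ converges in
distribution to two point processes which, given $h$, are independent and Poisson with intensities
$\Lambda^\pm(dx)\,e^{-y}dy$. In particular, for $y,y'\in\R$,
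\[
\lim_{n\to\infty}\PP\big(-b_n-a_ny'\le S_xX_{n,x}\le b_n+a_ny,\ x\in V_n\big)
=\E\exp\big(-e^{-y}\Lambda^+(D)-e^{-y'}\Lambda^-(D)\big).
\]
The first application shows that all bounded factors without an atom at the endpoint give the same limit,
however irregular their tails are.

\begin{theorem}\label{bounded}
Assume A1--A3, $s^*=1$ and $\PP(S=1)=0$. Let $a_n=1/\gc$, and choose $b_n$ so that $\|\nu_{n,b_n}\|\to1$. Then the
extremes are directed by $\mu^\pm_{\gc}$. If \eqref{power} holds with $c,\tau>0$, one may take
\begin{equation}\label{bn}
b_n=\gc\ln n-\frac{2\tau+3}{2\gc}\ln\ln n+\frac1{\gc}\ln\ln\ln n+\frac{\ln A}{\gc},\qquad
A=\frac{c\,\tau\,\Gamma(\tau+1)}{\sqrt{2\pi}\,(2d)^{\tau+1}}.
\end{equation}
\end{theorem}

For unbounded $S$ write $H(s)=-\ln\PP(S>s)$. The second application covers \eqref{weib} and needs only the logarithmic
asymptotics of the tail.

\begin{theorem}\label{weibull}
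Assume A1--A3, and let $S$ be unbounded with $H$ regularly varying of index $p\in(0,\infty)$. Put
\[
\gamma=\sqrt{\frac{2dp}{p+2}},\qquad n^d\,\PP(S\N_t>b_n)=1,\qquad a_n=\frac{b_n}{\gamma^2\ln n}.
\]
Then the extremes are directed by $(\gc-\gamma)\mu^\pm_\gamma$. For the upper extremes this measure is
$e^{\gamma^2g_0/2}M_\gamma$.
\end{theorem}

Finally we identify the factors that restore the conclusion of Berman's theorem. Lognormal and Pareto factors do so,
while no factor satisfying \eqref{power} or \eqref{weib} does.

\begin{theorem}\label{iid}
Assume A1--A3 with $g_0=0$, and let $S\ge0$ satisfy $\PP(S>0)>0$. Then
\[
\lim_{n\to\infty}\sup_{u>0}\Big|\PP\Big(\max_{x\in V_n}S_xX_{n,x}\le u\Big)-\PP(S\N_t\le u)^{n^d}\Big|=0
\]
if and only if $S$ is unbounded and $H$ is slowly varying at infinity.
\end{theorem}

\section{Proofs}

We prove Theorem \ref{lln} first. The array is placed, in the order of covariances, between two fields with the same
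coarse part $h_r$. One is handled by a first moment and the other by a second moment, and the resulting bounds agree.
All arguments remain valid along subsequences of $n$. We take $n$ so large that $\lambda>1.4$, and $C$ denotes
constants that may change from line to line.

We start with some elementary facts. In terms of the depth $y=m_n-\gamma t$, the measure $\nu_n[f]$ has density
$f(m_n-y)\rho_n(y)$ on $(0,m_n)$, where
\begin{equation}\label{rho}
\rho_n(y)=\frac{y}{\sqrt{2\pi}}\exp\Big(\lambda y-\frac{y^2}{2t}\Big)\ \ge\ \frac{y}{\sqrt{2\pi}}.
\end{equation}
Since $s^{-1}\ln s$ decreases on $[e,\infty)$, for each fixed $K_0$ we have
\begin{equation}\label{count}
e^{ds-\lambda^2s/2}=t^{3s/(2t)}\le Cs^{3/2},\qquad 1\le s\le t+K_0.
\end{equation}
For $k,s>0$,
\begin{equation}\label{elem}
\min(1,k)\le\frac{1-e^{-ks}}{1-e^{-s}}\le\max(1,k),\qquad |e^{-ks}-e^{-s}|\le|\ln k|.
\end{equation}
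Let $Y,Y'$ be Gaussian vectors with equal means and variances, the covariances of $Y$ being at most those of $Y'$.
If the functions $F_x:\R\to[0,\infty]$ are non-decreasing, then
\begin{equation}\label{slepian}
\E e^{-\sum_xF_x(Y_x)}\le\E e^{-\sum_xF_x(Y'_x)}.
\end{equation}
This follows from Slepian's inequality \cite{Slepian}, because each $e^{-F_x}$ is a mixture of indicators of lower half-lines.

Put $\ell_\sigma(s)=\min(s,\sigma-s)^{1/4}$ for $0\le s\le\sigma$. An inequality such as $R\ge\ell_\sigma$ is
understood to hold on all of $[0,\sigma]$.

\begin{lemma}\label{ballot}
For each $\eps>0$ there is $a_0(\eps)\ge1$ with the following property. If $R$ is a Brownian bridge of any length
$\sigma$ from $a$ to $a'$, where $a,a'\ge a_0(\eps)$, and $q=1-e^{-2aa'/\sigma}$, then
\[
\PP(R\ge\ell_\sigma)\ge q/(1+\eps),\qquad \PP(R\ge-\ell_\sigma)\le(1+\eps)q.
\]
\end{lemma}

\prooflem{ballot}
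By reflection, $q=\PP(R\ge0)$. Conditioned on this event, $R$ is a three-dimensional Bessel bridge. It stochastically
dominates the Bessel bridge from $a$ to $0$, which has the law of $(1-s/\sigma)\mathcal B_a(s\sigma/(\sigma-s))$, where
$\mathcal B_a$ is a three-dimensional Bessel process started at $a$. So the conditional probability that
$R(s)<s^{1/4}$ for some $s\le\sigma/2$ is at most
\[
\PP\big(\mathcal B_a(s)<2s^{1/4}\text{ for some }s>0\big)\le
\PP\big(\mathcal B_0(s)<2s^{1/4}\text{ at some time $s$ after $\mathcal B_0$ hits $a$}\big).
\]
By the Dvoretzky--Erd\H{o}s test, $\mathcal B_0(s)/s^{1/4}\to\infty$ almost surely. Hence this bound tends to $0$ as
$a\to\infty$. Time reversal deals with $[\sigma/2,\sigma]$, and the first inequality follows. The average of a path
above $\ell_\sigma$ and a path above $-\ell_\sigma$ is non-negative. Log-concavity of Gaussian measures therefore gives
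$\PP(R\ge\ell_\sigma)\PP(R\ge-\ell_\sigma)\le q^2$, which proves the second inequality. \QED

\begin{lemma}\label{first}
Let $(f_n)$ be admissible with profile $\nu$. For a standard Brownian motion $B$, put $R(s)=a+\lambda s-B(s)$ and
\[
J=\int\frac{1-e^{-2a(\gc-\gamma)}}{\gc-\gamma}\exp\Big(\gamma\psi+\frac{\gamma^2}{2}(\sigma-t)\Big)\nu(d\gamma),
\]
where the fraction equals $2a$ at $\gamma=\gc$. Uniformly for $(a,\psi,\sigma-t)$ in bounded sets with $a\ge a_0(\eps)$,
\begin{align*}
n^d\,\E\big(f_n(\psi+B(\sigma))\,\I(R\ge-\ell_\sigma)\big)&\le(1+\eps)J+o(1),\\
n^d\,\E\big(f_n(\psi+B(\sigma))\,\I(R\ge\ell_\sigma)\big)&\ge J/(1+\eps)-o(1).
\end{align*}
\end{lemma}

\prooflem{first}
Condition on $\psi+B(\sigma)=m_n-y=\gamma t$. Then $R$ is a Brownian bridge from $a$ to $y+O(1)$. Either event forces
$y\ge-C$, and $f_n(m_n-y)=0$ for $y\ge m_n$. On the remaining range, the density of $\psi+B(\sigma)$ at $\gamma t$ is that of
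$\N_t$ multiplied by $\exp(\gamma\psi+\gamma^2(\sigma-t)/2+o(1))$, uniformly.

Fix a large $L$. For $-C\le y\le L$ this density is $O(tn^{-d})$. The bridge probabilities are $O(1/t)$, by raising
the endpoint and applying Lemma \ref{ballot}. By \eqref{small} this range contributes $o(1)$. By \eqref{rho} its
$\nu_n[f_n]$-mass is also $o(1)$.

For $y>L$, Lemma \ref{ballot} applies. Since $y/t=\lambda-\gamma$, \eqref{elem} gives
\[
q=\big(1+O(1/L)+o(1)\big)\,(\lambda-\gamma)\,\frac{1-e^{-2a(\gc-\gamma)}}{\gc-\gamma}.
\]
The product of $\lambda-\gamma$, $n^df_n(\gamma t)$ and the law of $\N_t/t$ is $\nu_n[f_n]$. The other factors form a
bounded equicontinuous family of functions of $\gamma$. Let $n\to\infty$ and then $L\to\infty$. \QED

Next we define the two fine fields. From now on $r\in\{0,\ln2,2\ln2,\ldots\}$, and $\kappa\ge0$ is a constant. For $s\ge0$, let
$k^-_s(x,x')$ be $1$ if $x$ and $x'$ lie in the same half-open dyadic cube of side
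$2^{-\lceil(r+\kappa+s)/\ln2\rceil}$, and $0$ otherwise. Let
\[
k_s^+(x,x')=\prod_{i=1}^d\big(1-e^{r-\kappa+s}|x_i-x_i'|\big)_+.
\]
Both kernels are non-negative definite and equal $1$ on the diagonal. Hence there are jointly Gaussian standard
Brownian motions $B^\pm_x$, $x\in V_n$, with
$\E B_x^\pm(s_1)B_{x'}^\pm(s_2)=\int_0^{s_1\wedge s_2}k^\pm_s(x,x')\,ds$. The family $B^-$ branches along the dyadic tree, and
\begin{equation}\label{treecov}
\E B_x^-(s_1)B_{x'}^-(s_2)\le\Big(\ln\frac{\sqrt d}{|x-x'|}-r-\kappa\Big)_+.
\end{equation}
Below, $\N$ is a standard normal variable, and $X_n$, $h$, $\N$, $B^+$, $B^-$ are independent.

\begin{lemma}\label{tree}
Let $I$ be a dyadic cube of side $e^{-r}$, let $T\le t+K_0$ be a positive integer, and let $a\ge1$. Then
\[
\PP\big(B_x^-(s)\ge a+\lambda s+\ell_T(s)\text{ for some }x\in V_n\cap I,\ s\le T\big)\le Cae^{-\lambda a},
\]
where $C$ depends only on $d$, $\kappa$ and $K_0$.
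\end{lemma}

\prooflem{tree}
For one Brownian motion $B$, let $T_*$ be the first time at which $R(s)=a+\lambda s-B(s)$ meets $-\ell_T(s)$. Let
$\widetilde\PP$ be the law under which $R$ has no drift, and put $p_j=\widetilde\PP(j-1<T_*\le j)$. The function
$\ell_T$ varies by at most $1$ on unit intervals. Girsanov's theorem at time $T_*$ thus gives
\[
\PP(j-1<T_*\le j)\le Ce^{-\lambda a-\lambda^2j/2-\lambda\ell_T(j)}p_j.
\]
The sites of $I$ have at most $Ce^{dj}$ distinct paths on $[0,j]$. By \eqref{count}, the probability in the lemma is at most
\begin{equation}\label{treesum}
Ce^{-\lambda a}\sum_{j=1}^Tj^{3/2}e^{-\lambda\ell_T(j)}p_j.
\end{equation}
The terms with $j\le T/2$ have a bounded sum, since $p_j\le1$.

Let $j>T/2$. Given $j-1<T_*\le j$, with $\widetilde\PP$-probability bounded below $R$ moves by less than $1$ during $[T_*,j]$.
In that case $R\ge-\ell_T-2$ on $[0,j]$ and $|R(j)+\ell_T(j)|\le2$. Also $\ell_T\le\ell_j+\ell_T(j)$ on $[0,j]$.
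With $a_0=a_0(1)$, the path $R+\ell_T(j)+2+a_0$ therefore stays above $-\ell_j$ and ends in $[a_0,a_0+4]$. The endpoint
condition has probability at most $Cj^{-1/2}$, so Lemma \ref{ballot} yields $p_j\le C(a+\ell_T(j))j^{-3/2}$.
Insert this in \eqref{treesum}. \QED

\begin{lemma}\label{tight}
We have $\lim_{L\to\infty}\limsup_n\PP(\max_xX_{n,x}>m_n+L)=0$. Moreover, there is a non-decreasing function $\omega$ with
$\omega(0+)=0$ such that, for every admissible $(f_n)$ with profile $\nu$ and every continuous $G\ge0$ on $[0,1]^d$,
\[
\limsup_{n\to\infty}\E\Big(1-e^{-\sum_xG(x)f_n(X_{n,x})}\Big)\le\omega\Big(\|\nu\|\int G\,dx\Big).
\]
\end{lemma}

\prooflem{tight}
We equalise the variances as in \cite[Lemma 2.5]{DRZ}. Put $\sigma=t+K+\ln\sqrt d$ and
$\widetilde X_x=X_{n,x}+(\sigma-\Sigma_n(x,x))^{1/2}\N$. For $x\ne x'$, Condition A1 gives
\[
\Cov(\widetilde X_x,\widetilde X_{x'})\ge\Sigma_n(x,x')+\sigma-\max\big(\Sigma_n(x,x),\Sigma_n(x',x')\big)
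\ge\ln\frac{\sqrt d}{|x-x'|}.
\]
Take $r=\kappa=0$. We have $\widetilde X\ge X_n$ on $\{\N\ge0\}$. By \eqref{slepian} and \eqref{treecov}, both quantities
in the lemma are therefore at most twice the corresponding quantities for $(B_x^-(\sigma))_x$.

Let $a\ge a_0(1)$ and apply Lemma \ref{tree} with $T=\lceil\sigma\rceil$. Outside an event of probability
$Cae^{-\lambda a}$, every path $a+1+\lambda s-B_x^-(s)$ stays above $-\ell_\sigma$. Then
$\max_xB_x^-(\sigma)\le m_n+a+C$, which proves the first claim. The second follows from Lemma \ref{first}, in which now
$J\le Ca\|\nu\|$, with $\omega(s)=\inf_{a\ge a_0(1)}Ca(e^{-\gc a}+s)$. \QED

In the next three lemmas, $Q\subset D$ is a fixed closed cube, $\eps\in(0,1/2)$ and $\delta=\eps^4$. For $x\in V_n\cap Q$ put
\begin{gather*}
\sigma_x^\pm=\Sigma_n(x,x)-\Var h_r(x)\mp2\delta,\\
Y_x^-=h_r(x)+B_x^-(\sigma_x^-),\qquad Y_x^+=h_r(x)+\sqrt{2\delta}\,\N+B_x^+(\sigma_x^+).
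\end{gather*}
Thus $Y^-$ has the same variances as $X_n+\sqrt{2\delta}\,\N$, and $Y^+$ has the same variances as $X_n$.

\begin{lemma}\label{sandwich}
There are a mollifier $\theta$ and constants $\kappa,K_1$ such that the following hold on $V_n\cap Q$, for all large $r$
and all $n\ge n_0(r)$:
\begin{itemize}
\item[(i)] $|\sigma_x^\pm-(t-r)|\le K_1$;
\item[(ii)] the covariances of $Y^-$ are at most those of $X_n+\sqrt{2\delta}\,\N$;
\item[(iii)] the covariances of $Y^+$ are at least those of $X_n$.
\end{itemize}
\end{lemma}

\prooflem{sandwich}
Let $U$ be the difference of two independent vectors with density $\theta$, and write $\xi=e^r(x-x')$. By continuity of $g$,
\begin{equation}\label{covr}
\Cov(h_r(x),h_r(x'))=r-\E\ln|\xi+U|+g(x,x')+o(1),\qquad r\to\infty,
\end{equation}
uniformly on $Q\times Q$. Together with A3, this gives (i) for any $\theta$.

Put $\Delta(\xi)=\E\ln(|\xi+U|/|\xi|)$. Then $\Delta(\xi)-\ln_+(1/|\xi|)$ is bounded, and $\Delta(\xi)\to0$ as
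$|\xi|\to\infty$. We choose $\theta$ so that $\Delta\ge-\delta$. Since $|w|^{-d}$ is not integrable at $0$, for each
$\alpha>0$ there is a mollifier supported in the unit ball with $\theta(w)\le\alpha|w|^{-d}$. The density of $U$ is then at most
$2^{d+1}\alpha|w|^{-d}$. By scaling, for a unit vector $e_1$,
\[
-\Delta(\xi)\le2^{d+1}\alpha\int_{\R^d}\ln_+\Big(\frac1{|e_1+w|}\Big)\frac{dw}{|w|^d}.
\]
The integral is finite, so a small $\alpha$ suffices.

For $x\ne x'$ let $\Gamma_{xx'}=\Sigma_n(x,x')-\Cov(h_r(x),h_r(x'))$. By A2 and \eqref{covr}, $\Gamma_{xx'}-\Delta(\xi)$ is bounded
uniformly in $r$ and $n$. For any fixed $\xi_0>0$, Condition A3 makes its modulus at most $\delta$ on $|\xi|\ge\xi_0$,
once $r$ is large and $n\ge n_0(r)$. Hence there is $K_2\ge1$, independent of $r$ and $n$, such that
\begin{equation}\label{Gamma}
\max\Big(\ln_+\frac1{|\xi|}-K_2,\,-2\delta\Big)\le\Gamma_{xx'}\le2\delta+\Big(\ln_+\frac1{|\xi|}+K_2\Big)\I(|\xi|\le K_2).
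\end{equation}
The lower bound and \eqref{treecov} give (ii) for $\kappa\ge K_2+\ln\sqrt d$.

For (iii), the upper bound in \eqref{Gamma} settles the case $|\xi|>K_2$, since $k^+\ge0$. For $|\xi|\le K_2$ we use
$k^+_s(x,x')\ge(1-\sqrt d\,e^{s-\kappa}|\xi|)_+$, which gives
\[
\E B_x^+(\sigma_x^+)B_{x'}^+(\sigma_{x'}^+)\ge\min\big(t-r-K_1,\ \kappa-\ln(\sqrt d\,|\xi|)\big)-1.
\]
Note that $\ln(1/|\xi|)=t-r-\ln(n|x-x'|)$. For large $\kappa$ and $n$, the last bound is thus at least
$\ln_+(1/|\xi|)+K_2$ whenever $n|x-x'|\ge L_0:=e^{K_1+K_2+1}$. For the remaining pairs, as $n\to\infty$,
\begin{align*}
\E(Y_x^+-Y_{x'}^+)^2&=\E(h_r(x)-h_r(x'))^2+|\sigma_x^+-\sigma_{x'}^+|
+2\int_0^{\sigma_x^+\wedge\sigma_{x'}^+}\big(1-k_s^+(x,x')\big)ds\\
&\le o(1)+2\sqrt d\,L_0e^{K_1-\kappa}.
\end{align*}
For large $\kappa$ this is below $1/K_Q$. As the variances agree, A2 completes the proof of (iii). \QED

Fix these $\theta$ and $\kappa$. Put $z_r(x)=\gc r-h_r(x)$ and $z_*=\min_Qz_r$. For each dyadic cube $I$ of side $e^{-r}$ that meets
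$Q$, put $z_I=\inf_{I\cap Q}z_r$.

\begin{lemma}\label{coarse}
For each $\eta\in(0,\gc]$, $\sum_Ie^{-(\gc+\eta)z_I}\to0$ in probability as $r\to\infty$. In particular, $z_*\to\infty$ in probability.
\end{lemma}

\prooflem{coarse}
Choose $x_I\in I\cap Q$ and put $O_I=z_r(x_I)-z_I\ge0$. For $x,x'\in I\cap Q$, the increment $h_r(x)-h_r(x')$ is $h$ applied
to a test function with integral zero. After rescaling by $e^r$, this function has bounded support and supremum
$O(e^r|x-x'|)$. Hence $\E(h_r(x)-h_r(x'))^2\le Ce^{2r}|x-x'|^2$. By Dudley's bound and Gaussian concentration, the $O_I$
have Gaussian tails, uniformly in $r$ and $I$. Now
\[
\min\big(1,e^{-(\gc+\eta)z_I}\big)\le e^{-\gc z_I-\eta|z_I|}\le e^{-\gc z_r(x_I)}\,e^{2\gc O_I}\,e^{-\eta|z_r(x_I)|}.
\]
The first factor on the right has mean $O(e^{-dr})$. Use it to tilt the probability measure. By \eqref{covr}, the tilt adds
$\gc r+O(1)$ to the mean of $h_r$ on $I\cap Q$ and leaves its covariance unchanged. So $O_I$ keeps its uniform Gaussian
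tail, while $z_r(x_I)$ is normal with variance $r+O(1)$. By the Cauchy--Schwarz inequality, the right side has
expectation $O(e^{-dr}r^{-1/4})$. There are $O(e^{dr})$ cubes, and the claim follows. \QED

Let $G\ge0$ be continuous with support in $Q$. For a continuous function $\beta$ on $Q$ define
\[
W_r(\nu,\beta)=\iint G(x)\,e^{\gamma\beta(x)+\gamma^2g_0(x)/2}\,
\frac{1-e^{-2(\gc-\gamma)(z_r(x))_+}}{\gc-\gamma}\,\mathcal E_{r,\gamma}(x)\,dx\,\nu(d\gamma).
\]

\begin{lemma}\label{approx}
Let $(f_n)$ be admissible with profile $\nu$, and let $\beta_n$ be deterministic with $\max_{V_n\cap Q}|\beta_n-\beta|\to0$. Put
$\zeta_n(Y)=\sum_{x\in V_n\cap Q}G(x)f_n(Y_x+\beta_n(x))$. Then
\[
\limsup_{r\to\infty}\limsup_{n\to\infty}\big|\E e^{-\zeta_n(X_n)}-\E e^{-W_r(\nu,\beta)}\big|\le C_d\,\eps,
\]
where $C_d$ denotes a constant depending only on $d$.
\end{lemma}

\prooflem{approx}
We have $\PP(|\sqrt{2\delta}\,\N|>\eps)\le2\eps^2$. By monotonicity, \eqref{slepian} and Lemma \ref{sandwich},
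\begin{equation}\label{two}
\E e^{-\zeta_n(Y^-+\eps)}-2\eps^2\le\E e^{-\zeta_n(X_n)}\le\E e^{-\zeta_n(Y^+)}.
\end{equation}
Fix a large $r\ge K_1$ and condition on $h$ and $\N$. Write $\E'$ for the conditional expectation and $W_r=W_r(\nu,\beta)$.
We assume that $|\sqrt{2\delta}\,\N|\le\eps$ and that $z_*$ exceeds a sufficiently large constant. That constant, and the
constants $C$ in this proof, do not depend on $r$, $n$, $h$ or $\N$.

\smallskip
\emph{The field $Y^-$.} Apply Lemma \ref{tree} in each cube $I$, with $T=\lceil t-r+K_1\rceil$ and $a=(1+\eps)z_I$. Note that
$\ell_T\le\ell_{\sigma_x^-}+2K_1+1$ on $[0,\sigma_x^-]$. So, outside the union of the events in that lemma, each path
\[
R_x(s)=(1+2\eps)z_r(x)+\lambda s-B_x^-(s)
\]
stays above $-\ell_{\sigma_x^-}$. There $\zeta_n(Y^-+\eps)$ is unchanged if its terms are multiplied by
$\I(R_x\ge-\ell_{\sigma_x^-})$. We estimate the mean of this truncated sum by Lemma \ref{first}, with
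\[
\psi=h_r(x)+\beta_n(x)+\eps,\qquad \sigma-t=g_0(x)-\Var h_r(x)+2\delta+o(1).
\]
By \eqref{elem} and convergence of Riemann sums, the mean is at most $e^{C_d\eps}W_r+o(1)$. Jensen's inequality gives
\begin{equation}\label{lower}
\liminf_{n\to\infty}\E'e^{-\zeta_n(Y^-+\eps)}\ge\exp\big(-e^{C_d\eps}W_r\big)-C\sum_Iz_Ie^{-\gc(1+\eps)z_I}.
\end{equation}

\smallskip
\emph{The field $Y^+$.} Now put
\[
R_x(s)=(1-\eps)z_r(x)+\lambda s-B_x^+(s),\qquad \eta_x=f_n(Y_x^++\beta_n(x))\,\I(R_x\ge\ell_{\sigma_x^+}),
\]
and $\widehat\zeta=\sum_xG(x)\eta_x\le\zeta_n(Y^+)$. As before, Lemma \ref{first} gives
$\E'\widehat\zeta\ge e^{-C_d\eps}W_r-o(1)$. The depth of the site $x$ is
\begin{equation}\label{depth}
m_n-Y_x^+-\beta_n(x)=R_x(\sigma_x^+)+e_x,
\end{equation}
where $e_x$ does not depend on $B^+$, and $e_x\ge\eps z_r(x)-C\ge\eps z_*/2$ for large $n$. In particular
$\eta_x\le f_n(m_n)\to0$.

To bound the variance of $\widehat\zeta$, fix $x$. For another site $x'$ let $s=\kappa-r-\ln|x-x'|_\infty$, so that
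$k^+(x,x')$ vanishes from time $s$ on. If $s\le0$, then $\eta_x$ and $\eta_{x'}$ are conditionally independent. There are
boundedly many $x'$ with $s>t-r-K_1-1$. Together with $x'=x$, they contribute $o(1)\E'\eta_x$ to $\sum_{x'}\E'\eta_x\eta_{x'}$.

Let $0<s\le t-r-K_1-1$, and write $\sigma=\sigma_{x'}^+$ and $u=\sigma-s\in[1,t]$. The increments of $B_{x'}^+$ after time $s$ are
independent of the pair formed by the whole path $B_x^+$ and the path $B_{x'}^+$ up to time $s$. Condition on this pair and put
$w=R_{x'}(s)+e_{x'}$. Unless $\eta_{x'}=0$, we have $w\ge\ell_\sigma(s)+\eps z_*/2$. The depth $y$ of $x'$ is normal with
mean $w+\lambda u$ and variance $u$, and only $0<y<m_n$ matters. Given $y$, the probability that $R_{x'}\ge0$ on
$[s,\sigma]$ is at most $\min(1,2wy/u)$, by reflection and \eqref{depth}. The conditional mean of $\eta_{x'}$ is therefore at most
\[
\int_0^{m_n}f_n(m_n-y)\min\Big(1,\frac{2wy}u\Big)\frac{e^{-\lambda^2u/2}}{\sqrt{2\pi u}}
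\exp\Big(\lambda(y-w)-\frac{(y-w)^2}{2u}\Big)dy.
\]
Write $q=y/t$ and $\gamma=\lambda-q\in(0,\lambda)$. We have $t-u\ge r+s-K_1$ and
\[
\frac{(y-w)^2}{2u}\ge q(y-w)-\frac{q^2u}2=\frac{y^2}{2t}-qw+\frac{q^2(t-u)}2.
\]
By \eqref{rho} and \eqref{count}, the integral is at most
\[
Ce^{-du}\int_0^{m_n}f_n(m_n-y)\rho_n(y)\Big[\min\Big(\frac uy,\,2w\Big)e^{-\gamma w-q^2(r+s)/2}\Big]dy.
\]
If $\gamma\ge\lambda/2$, the bracket is at most $2we^{-\lambda w/2}\le Ce^{-w/2}$. If $\gamma<\lambda/2$, then $q>\lambda/2$
and $u/y\le2/\lambda$, so it is at most $Ce^{-(r+s)/5}$. Since $\|\nu_n[f_n]\|$ is bounded,
\[
\E'\eta_x\eta_{x'}\le Ce^{-d(t-r-s)}\big(e^{-\eps z_*/4-\ell_\sigma(s)/2}+e^{-(r+s)/5}\big)\E'\eta_x.
\]
At most $Ce^{d(t-r-j)}$ of these sites $x'$ have $j<s\le j+1$. For them $\ell_\sigma(s)\ge\ell_{t-r}(j)-C$, and
$\sum_je^{-\ell_{t-r}(j)/2}\le C$. Summing over $x'$ and then over $x$, we obtain
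\[
\E'\big(\widehat\zeta-\E'\widehat\zeta\big)^2\le\Big(C\big(e^{-\eps z_*/4}+e^{-r/5}\big)+o(1)\Big)\E'\widehat\zeta.
\]
For $z\ge0$ and $m>0$, Taylor's formula with integral remainder gives $e^{-z}\le e^{-m}-e^{-m}(z-m)+(z-m)^2/m$. Taking
$z=\widehat\zeta$ and $m=\E'\widehat\zeta$ (the case $m=0$ being trivial) yields
\begin{equation}\label{upper}
\limsup_{n\to\infty}\E'e^{-\zeta_n(Y^+)}\le\exp\big(-e^{-C_d\eps}W_r\big)+C\big(e^{-\eps z_*/4}+e^{-r/5}\big).
\end{equation}

By Lemma \ref{coarse}, the error terms in \eqref{lower} and \eqref{upper} tend to $0$ in probability as $r\to\infty$, and they may be
truncated at $1$. Our assumptions on $h$ and $\N$ fail with probability at most $2\eps^2+o(1)$. The lemma now follows from
\eqref{two}, Fatou's lemma and \eqref{elem}. \QED

\prooftheo{lln}
\emph{Step 1: every finite measure is a profile.} Put $l_n(\gamma)=\min(\gamma t,m_n-\sqrt t)$. Let $f_{n,\gamma}$ be the multiple of the
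indicator of $(l_n(\gamma),\infty)$ for which $\nu_n[f_{n,\gamma}]$ is a probability measure. By \eqref{rho}, $f_{n,\gamma}\to0$
uniformly, also in $\gamma$. Under $\nu_n[f_{n,\gamma}]$, the excess $w$ of the height over $l_n(\gamma)$ has a density equal to
$e^{-w^2/(2t)}$ times a non-increasing function. Its mean is therefore at most $\sqrt t$, and $\nu_n[f_{n,\gamma}]\to\delta_\gamma$.
So $\int f_{n,\gamma}\,\nu(d\gamma)$ is admissible with profile $\nu$.

\smallskip
\emph{Step 2: Laplace transforms.} In the setting of Lemma \ref{approx}, put
$W(\nu,\beta)=\iint Ge^{\gamma\beta}\,d\mu_\gamma^+\,\nu(d\gamma)\in[0,\infty]$. We show that
\begin{equation}\label{laplace}
\E e^{-\zeta_n(X_n)}\to\E e^{-W(\nu,\beta)}.
\end{equation}
Let $\nu''$ be the restriction of $\nu$ to the open interval $(\gc-\eta,\gc)$, and let $\nu'=\nu-\nu''$. Then
$W_r(\nu',\beta)\to W(\nu',\beta)$ in probability. On $[0,\gc-\eta]$ this follows from $z_*\to\infty$, \eqref{sub} and dominated
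convergence in $\gamma$. At $\gc$ it follows from $z_*\to\infty$ and \eqref{crit}, since $r-\Var h_r$ is bounded on $Q$.

Next, $W_r(\nu'',\beta)\le W_r(C\nu'',0)$ with $C=\exp(\gc\max_Q|\beta|)$. By Step 1, Lemmas \ref{approx} and \ref{tight} apply to
the profile $C\nu''$. They give
\[
\limsup_{r\to\infty}\E\big(1-e^{-W_r(\nu'',\beta)}\big)\le C_d\eps+\omega\Big(C\|\nu''\|\int G\,dx\Big).
\]
Using Lemma \ref{approx} once more, now for $\nu$, we get
\[
\limsup_{n\to\infty}\big|\E e^{-\zeta_n(X_n)}-\E e^{-W(\nu',\beta)}\big|\le2C_d\eps+\omega\Big(C\|\nu''\|\int G\,dx\Big).
\]
The variable $W(\nu',\beta)$ does not depend on the mollifier, so we may let $\eps\to0$. As $\eta\to0$, we have $\|\nu''\|\to0$ and
$W(\nu',\beta)\uparrow W(\nu,\beta)$. This proves \eqref{laplace}.

Take $\beta=0$ and let $G$ increase to a constant $s>0$ on $D$. Lemma \ref{tight} and \eqref{laplace} give
$\E(1-e^{-sZ^+(\nu)})\le\omega(s\|\nu\|)$. Letting $s\to0$ shows that $Z^+(\nu)<\infty$ almost surely. The same holds for $Z^-$ by symmetry.

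\smallskip
\emph{Step 3: joint convergence.} For $\chi\in C_c^\infty(D)$ let $X_n(\chi)=n^{-d}\sum_x\chi(x)X_{n,x}$. By A2, A3 and local
integrability of the logarithm, $\Var X_n(\chi)\to\Var h(\chi)$. Likewise $\beta_n(x)=\Cov(X_{n,x},X_n(\chi))$ converges uniformly
on $Q$ to
\begin{equation}\label{CM}
\beta(x)=\int\Sigma(x,x')\chi(x')\,dx'.
\end{equation}
By \eqref{sub} and \eqref{crit}, replacing $h$ by $h+\beta$ multiplies $\mu_\gamma^+$ by $e^{\gamma\beta}$. Two applications of the
Cameron--Martin formula, together with \eqref{laplace}, give
\[
\E e^{X_n(\chi)-\sum_xG(x)f_n(X_{n,x})}=e^{\Var X_n(\chi)/2}\,\E e^{-\zeta_n(X_n)}
\to e^{\Var h(\chi)/2}\,\E e^{-W(\nu,\beta)}=\E e^{h(\chi)-W(\nu,0)}.
\]
Let $(\chi_j)$ be a countable family that determines $h$. It follows that
\[
\Big((X_n(\chi_j))_j,\ \sum_xG(x)f_n(X_{n,x})\Big)\stackrel d\to\big((h(\chi_j))_j,\ W(\nu,0)\big).
\]
By Lemma \ref{tight} and monotone approximation, this extends from $G\in C_c(D)$ to all continuous $G\ge0$ on $[0,1]^d$. The same
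holds with $-X_n$ and $-h$. In each case the last coordinate of the limit is a function of $(h(\chi_j))_j$. So, for finitely many
signs, functions $G$ and admissible sequences, there is only one possible subsequential joint limit. This proves \eqref{eq:lln} with
joint convergence.

\smallskip
\emph{Step 4: continuity.} Let $\nu^k\to\nu$, and let $(f_n^k)_n$ and $(f_n)$ have profiles $\nu^k$ and $\nu$. Metrise weak convergence.
Choose increasing $n_k$ such that, at $n=n_k$, we have $f_n^k(m_n+k)\le1/k$, the measure $\nu_n[f_n^k]$ is within $1/k$ of $\nu^k$, and the
law of
\[
\Big(\sum_xf_n^k(X_{n,x}),\ \sum_xf_n(X_{n,x})\Big)
\]
is within $1/k$ of that of $(Z^+(\nu^k),Z^+(\nu))$. Then $(f_{n_k}^k)$ is admissible along $(n_k)$ with profile $\nu$. By Step 3,
the displayed pair converges along $(n_k)$ to $(Z^+(\nu),Z^+(\nu))$. Hence $Z^+(\nu^k)-Z^+(\nu)\to0$ in probability. The case of $Z^-$ is
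symmetric. \QED

From now on write $F_u(z)=\PP(Sz>u)$ for $u>0$. This function is non-decreasing, it vanishes for $z\le0$, and $\nu_{n,u}=\nu_n[F_u]$.

\begin{lemma}\label{adm}
If $\PP(S=s^*)=0$ and $\|\nu_{n,u_n}\|$ is bounded, then $F_{u_n}(m_n+L)\to0$ for every $L$, and
$\max_xF_{u_n}(\pm X_{n,x})\to0$ in probability.
\end{lemma}

\prooflem{adm}
We have $\PP(S>s)\to0$ as $s\uparrow s^*$. If the first claim fails, then along a subsequence $u_n\le s_0(m_n+L)$ for some $s_0\in(0,s^*)$.
Choose $s_1\in(s_0,s^*)$. Then $F_{u_n}(z)\ge\PP(S>s_1)>0$ for all $z\ge(s_0/s_1)(m_n+L)$. By \eqref{rho} this forces
$\|\nu_{n,u_n}\|\to\infty$, a contradiction. The second claim follows from the first and Lemma \ref{tight}. \QED

\prooftheo{main}
Let $\PP(S=s^*)=0$, and take any sequences $u_n,v_n>0$. It suffices to show that every subsequence has a further subsequence along which the
difference in \eqref{eq:main} tends to $0$. Conditioning on $X_n$, the probability there equals
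\[
\E\prod_x(1-p_x),\qquad p_x=F_{u_n}(X_{n,x})+F_{v_n}(-X_{n,x}).
\]
If $\|\nu_{n,u_n}\|$ and $\|\nu_{n,v_n}\|$ are bounded, we may assume that these measures converge weakly, to $\nu^+$ and $\nu^-$.
By Lemma \ref{adm}, both $(F_{u_n})$ and $(F_{v_n})$ are admissible and $\max_xp_x\to0$ in probability. So the product may be replaced by
$\exp(-\sum_xp_x)$. By Theorem \ref{lln}, both terms in \eqref{eq:main} tend to $\E\exp(-Z^+(\nu^+)-Z^-(\nu^-))$.

Otherwise we may assume by symmetry that $\|\nu_{n,u_n}\|\to\infty$. Along a further subsequence, $F_{u_n}/\|\nu_{n,u_n}\|$ is admissible
and its profile $\nu$ is a probability measure. By Fubini's theorem, $Z^+(\nu)>0$ almost surely. Theorem \ref{lln} shows that
$\sum_xp_x$ and $Z^+(\nu_{n,u_n})$ tend to $\infty$ in probability. Hence both terms tend to $0$.

Conversely, let $\PP(S=s^*)>0$ and take $u=v=s^*m_n$. Then $\nu_{n,u}=0$, so the second term in \eqref{eq:main} equals $1$.
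Conditions A1--A3 imply Assumptions (A.0) and (A.1) of \cite{DRZ}. Under these, \cite[Lemma 2.2]{DRZ} gives
$\liminf_n\PP(\max_xX_{n,x}>m_n)>0$. Given $X_n$, the factor at a maximising site equals $s^*$ with probability $\PP(S=s^*)$. So the first term
stays bounded away from $1$. \QED

\begin{lemma}\label{cox}
Let $\PP(S=s^*)=0$ and $\nu_{n,b_n}\to\vartheta\delta_\gamma$, where $\vartheta,\gamma>0$. If $a_n\sim b_n/(\gamma^2t)$, then the extremes are
directed by $\vartheta\mu_\gamma^\pm$.
\end{lemma}

\prooflem{cox}
Fix $y\in\R$ and write $b_n+a_ny=kb_n$, where $k=1+(y+o(1))/(\gamma^2t)$. We have $F_{kb_n}(kz)=F_{b_n}(z)$. For continuous $\phi$ this gives
\[
\int\phi\,d\nu_{n,kb_n}=k\int_0^{m_n/k}\phi(kz/t)F_{b_n}(z)\rho_n(m_n-kz)\,dz.
\]
Fix a large $L$. By Lemma \ref{adm}, the range $z>m_n-L$ contributes $o(1)$, both here and to $\nu_{n,b_n}$. For $0<z\le m_n-L$,
\[
\frac{\rho_n(m_n-kz)}{\rho_n(m_n-z)}=\frac{m_n-kz}{m_n-z}\,e^{-(k^2-1)z^2/(2t)}
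=\big(1+O(1/L)\big)\exp\Big(-\frac{yz^2}{\gamma^2t^2}+o(1)\Big).
\]
Hence $\nu_{n,b_n+a_ny}\to\vartheta e^{-y}\delta_\gamma$.

Let $\Pi_n^\pm$ be the conditional mean measures of $\Xi_n^\pm$ given $X_n$. The integral of $G\otimes\I_{(y,\infty]}$ against $\Pi_n^\pm$ is
$\sum_xG(x)F_{b_n+a_ny}(\pm X_{n,x})$. By Theorem \ref{lln}, $\Pi_n^\pm$ converge jointly in distribution to
$\vartheta\mu_\gamma^\pm(dx)e^{-y}dy$. Given $X_n$, the sites contribute independently, and by Lemma \ref{adm} their contributions are uniformly
negligible. So, for continuous compactly supported $\phi^\pm\ge0$,
\[
\E e^{-\Xi_n^+(\phi^+)-\Xi_n^-(\phi^-)}=\E\exp\big(-\Pi_n^+(1-e^{-\phi^+})-\Pi_n^-(1-e^{-\phi^-})\big)+o(1).
\]
This converges to the required Laplace functional. \QED

\prooftheo{bounded}
The mass $\|\nu_{n,u}\|$ is continuous in $u$ and vanishes at $u=m_n$. For large $n$ it exceeds $1$ when $u$ is small. So $b_n$ exists, and
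$b_n<m_n$. Lemma \ref{adm} gives $\PP(S>b_n/m_n)\to0$, whence $b_n\sim m_n$. Since $\nu_{n,b_n}$ is carried by $[b_n/t,m_n/t]$, it converges
to $\delta_{\gc}$. Lemma \ref{cox} now applies with $a_n=1/\gc$.

Under \eqref{power}, let $b_n$ be given by \eqref{bn} and put $y_n=m_n-b_n$. Then $\gc y_n=\tau\ln t-\ln\ln t-\ln A+o(1)$, and
\begin{align*}
\|\nu_{n,b_n}\|&=\int_0^{y_n}\PP\Big(S>1-\frac w{b_n+w}\Big)\rho_n(y_n-w)\,dw\\
&\sim\frac{c\,y_ne^{\gc y_n}}{\sqrt{2\pi}\,(\gc t)^\tau}\int_0^\infty w^\tau e^{-\gc w}dw
\to\frac{c\,\tau\,\Gamma(\tau+1)}{\sqrt{2\pi}\,\gc^{2\tau+2}A}=1.
\end{align*}
This completes the proof. \QED

\prooftheo{weibull}
For later use we allow $p=0$, and we take any $u_n>0$ with $n^d\PP(S\N_t>u_n)\to\vartheta\in(0,\infty)$. Let $\pi_n$ be the law of $\N_t/t$ given
$S\N_t>u_n$. Then
\begin{equation}\label{pi}
\nu_{n,u_n}(dz)=(\vartheta+o(1))(\lambda-z)_+\,\pi_n(dz).
\end{equation}
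Put $s_n=u_n/t$. Since $n^d\PP(\N_t>t)\to\infty$, we have $s_n\to\infty$. Moreover
\[
n^d\PP(S\N_t>u_n)=\sqrt{\frac t{2\pi}}\int_0^\infty\exp\Big(-t\Big(\frac{z^2}2+\frac{H(s_n/z)}t-d\Big)\Big)dz,
\]
and the density of $\pi_n$ is proportional to the integrand. Pass to a subsequence along which $H(s_n)/t\to k\in[0,\infty]$. The functions
$H(s_n/z)/t$ are non-increasing in $z$ and converge to $kz^{-p}$ locally uniformly. Laplace's method gives
$\inf_{z>0}(z^2/2+kz^{-p})=d$, so $0<k<\infty$.

If $p>0$, the unique minimiser satisfies $z^2=pkz^{-p}$. Hence $z^2(1/2+1/p)=d$, that is, $z=\gamma$, and $\pi_n\to\delta_\gamma$.
If $p=0$, then $k=d$ and $\pi_n\to\delta_0$. By \eqref{pi}, in both cases and along the full sequence,
\begin{equation}\label{profile}
\nu_{n,u_n}\to\vartheta(\gc-\gamma)\delta_\gamma,\qquad \gamma=\sqrt{2dp/(p+2)}.
\end{equation}
For $p>0$, take $u_n=b_n$ and apply Lemma \ref{cox}. \QED

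\prooftheo{iid}
Let $S$ be unbounded and $H$ slowly varying. For $\vartheta\in(0,\infty)$ choose $u_n$ with $n^d\PP(S\N_t>u_n)=\vartheta$. We have
$\mu_0^+(D)=1/\gc$. By \eqref{profile} and Theorems \ref{main} and \ref{lln}, both distribution functions tend to $e^{-\vartheta}$ at $u_n$.
Uniform convergence follows by monotonicity.

For the converse, let $n^d\PP(S\N_t>u_n)=1$. We show that $P_n=\PP(\max_xS_xX_{n,x}\le u_n)$ does not tend to $e^{-1}$.

Suppose first that $S$ is bounded, say $s^*=1$. If $\PP(S=1)>0$, then $u_n-m_n\to\infty$, because $n^d\PP(\N_t>m_n+L)\to\infty$ for each $L$.
So $P_n\to1$ by Lemma \ref{tight}. If $\PP(S=1)=0$, then $\|\nu_{n,u_n}\|\le\gc$ and Lemma \ref{adm} gives $\liminf u_n/m_n\ge1$. Hence
$\|\nu_{n,u_n}\|\le(\lambda-u_n/t)_+\to0$, and again $P_n\to1$.

Suppose next that $S$ is unbounded and $H$ is not slowly varying. As $H$ is monotone, there are $\eta>0$ and $s_k\to\infty$ with
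$H(2s_k)\ge(1+2\eta)H(s_k)$. Take $n=n_k$ with $d\ln n\sim(1+\eta)H(s_k)$, and take $\gamma_1>0$ with $\gamma_1^2/2+d/(1+\eta)<d$. Then
$n^d\PP(S>s_k)\PP(\N_t>\gamma_1t)\to\infty$, so $u_n\ge\gamma_1ts_k$ eventually. With $\pi_n$ as in \eqref{pi},
\[
\pi_n([0,\gamma_1/2])\le n^d\PP(S>2s_k)\to0,\qquad \pi_n((\gc,\infty))\le n^d\PP(\N_t>\gc t)\to0.
\]
Along a further subsequence, $\pi_n$ converges to a probability measure $\pi$ on $[\gamma_1/2,\gc]$. By \eqref{pi} and Theorems \ref{main}
and \ref{lln},
\[
P_n\to\E e^{-Z},\qquad Z=\int_{[\gamma_1/2,\gc)}M_\gamma(D)\,\pi(d\gamma),\qquad \E Z=1-\pi(\{\gc\})\le1.
\]
By Jensen's inequality, $\E e^{-Z}=e^{-1}$ would force $\pi(\{\gc\})=0$ and $Z=1$ almost surely. Take $\beta\not\equiv0$ of the form
\eqref{CM}. The laws of $h\pm\beta$ are equivalent to that of $h$, so $Z$ would still equal $1$ after either shift. Taking expectations and
averaging over the two signs would give
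\[
\int\!\!\int_D\cosh(\gamma\beta(x))\,dx\,\pi(d\gamma)=1,
\]
which is impossible. \QED

\end{document}
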